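\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\B}{\mathscr{B}}

\title{Width Efficiency at the Minimal Width:\\ An Exponential Lower Bound and a Polynomial Upper Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu et al.\ asked whether making a ReLU network narrow can cost exponentially many layers, or always costs polynomially many. We study this question at width $n+1$, the smallest width at which ReLU networks on $[0,1]^n$ approximate all continuous functions. Both alternatives occur. First, there are networks of width $2N+n$ and depth $k+1$ whose exact realization at width $n+1$ is possible but needs depth $\Omega(N^{k/2}/n)$. For $N=2$, one more neuron per layer brings the depth down to $2k+1$. These networks have one output when $n\le3$, and $n-2$ outputs otherwise. Second, in every dimension, every scalar network of width $N$, depth $h$ and parameters bounded by $b$ is approximated uniformly within $\epsilon$ at width $n+1$, with depth polynomial in $n$, $N^h$ and $\log(b/\epsilon)$. Wide and shallow networks can therefore be narrowed to the minimal width at polynomial cost, even to exponentially small error. The factor $N^{\Theta(h)}$ is necessary already for $n=1$.
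\end{abstract}

\section{Introduction}

Depth efficiency theorems show that removing layers from a network can force an exponential increase in width [3][14]. Lu, Pu, Wang, Hu and Wang [9] raised the dual problem of \emph{width efficiency}. They proved a polynomial lower bound on the depth that a narrow network needs in order to realize a wide one. They left open whether the truth is an \emph{exponential lower bound} or a \emph{polynomial upper bound}.

The same paper found a phase transition in expressive power when the width passes the input dimension $n$. For uniform approximation on the cube, the transition is exactly at width $n+1$ [5]. Vardi, Yehudai and Shamir [15] later proved a polynomial upper bound at width $\max\{n+2,10\}$, for approximation outside a set of small probability. They conjectured that a width below $n+2$ costs a further factor, polynomial in the width and the Lipschitz constant of the target. The two themes of [9] thus meet in one question:

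\emph{How much depth does it take to replace a wide ReLU network by one of the minimal width $n+1$?}

The usual conversions do not reach this width. They spend $n$ neurons on the input, one on a running sum and one on the term being computed. At width $n+1$ the sum and the term have to share a neuron. We show that this restriction is exponentially costly in the depth of the target, but only polynomially costly in its width.

Our contributions are the following.
\begin{itemize}
\item We prove an exponential lower bound for width efficiency. It applies to exact realization and to narrow networks with arbitrary real weights. For $n\le3$ it separates the scalar networks of widths $n+1$ and $n+2$, although both widths are universal. With more outputs it separates these widths for every $n$.
\item We prove a polynomial upper bound at width $n+1$ for all scalar targets of constant depth, in every dimension and in the uniform norm. The accuracy and the size of the weights, and hence the Lipschitz constant, enter only through their logarithms. The Lipschitz factor conjectured in [15] is not needed for these targets.
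\end{itemize}

\subsection{Related Work}

Hanin and Sellke [5] proved that width $n+1$ is necessary and sufficient for uniform approximation of scalar functions. For a $\Lambda$-Lipschitz target on a set of diameter one, their network has depth $O(\Lambda/\epsilon)^{n+1}$. Hanin [4] realized convex piecewise linear functions at width $n+1$ and general ones at width $n+3$. Park et al.\ [11] studied the minimal width in $L^p$. Hernandez and Zuazua [6] obtained explicit $L^p$ rates at width $n+1$, again with depth exponential in $n$.

Besides their approximation theorem, Vardi et al.\ [15] realize a network of width $N$ and depth $h$ exactly at width $O(n+h)$, with depth exponential in $h$. Stier [13] gives exact trade-offs for targets with one hidden layer, which keep at least $n+2$ neurons per layer. We know of no earlier superpolynomial lower bound for realizing a small scalar network at a universal width. On the depth side, Safran [12] recently separated adjacent depths exponentially.

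Several of our tools are known. Our hard instances are built from Telgarsky's sawtooth functions [14]. Storing bits in one neuron follows [15], and combining shifted grids follows [8][17]. Computing a value, using it and undoing the computation goes back to Bennett [2] and to Ben-Or and Cleve [1]. Lemma~\ref{lem:few} is a counting version of results in [16][7].

Section 2 fixes the notation. Section 3 presents the lower bound and Section 4 the upper bound, each with a sketch of the proof. Section 5 concludes. Complete proofs are in the Appendix.

\section{Preliminaries}

We use fully-connected ReLU networks without skip connections and with an affine output layer. The width is the largest size of a hidden layer. The depth counts the hidden layers and the output layer. The function computed by $\A$ is $F_\A$. A network \emph{realizes} $F$ if it equals $F$ on $Q_n=[0,1]^n$. We write $z^+=\max(z,0)$ and $\cl(z,\beta)=\min(z^+,\beta)$.

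A \emph{push} of $\R^w$ is a map $y\mapsto y+v\,\ell(y)^+$, where $\ell$ is affine and its linear part $\ell_0$ satisfies $\ell_0(v)=-1$. It fixes one half-space and projects the other onto their common boundary. In suitable affine coordinates it applies ReLU to a single coordinate.

\begin{lemma}\label{lem:push}
A network of width at most $w$ and depth $h$ is a composition of affine maps and at most $w(h-1)$ pushes of $\R^w$. Conversely, on a compact set, a composition of affine maps and $r$ pushes of $\R^w$ is computed by a network of width $w$ and depth $r+1$.
\end{lemma}

\begin{proof}
For the first claim, apply the ReLUs of each layer one at a time. For the second, use one layer per push. The other $w-1$ coordinates pass through that layer unchanged if a large constant is added before it and subtracted after it.
\end{proof}

\section{An Exponential Lower Bound for Width Efficiency}

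\begin{theorem}[Exponential Lower Bound]\label{th:lower}
Let $n\ge1$, $N\ge2$ and $k\ge1$. There is a ReLU network $\A$ with $n$ inputs, $\max\{1,n-2\}$ outputs, width at most $2N+n$ and depth $k+1$ with the following properties.
\begin{enumerate}
\item[(a)] Every network of width at most $n+1$ that realizes $F_\A$ has depth at least
\begin{equation}\label{eq:lower}
\frac{N^{k/2}}{3\max\{n+1,4\}}.
\end{equation}
\item[(b)] Some network of width $n+1$ and depth at most $2N^k$ realizes $F_\A$.
\item[(c)] If $N=2$, some network of width $n+2$ and depth $2k+1$ realizes $F_\A$.
\end{enumerate}
\end{theorem}

By (b), the obstacle is the amount of depth and not expressibility. By (c), a single neuron per layer removes it. Taking $k$ constant and $N$ large shows that no fixed polynomial bounds the cost of narrowing all constant-depth networks exactly.

Networks with bounded width, depth and parameters form a compact set of continuous functions on $Q_n$. Theorem~\ref{th:lower} therefore gives an exponential statement with the same quantifiers as Theorem 4 of [9].

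\begin{corollary}
For every $b>0$ there is $\epsilon>0$ such that $\int_{Q_n}|F_\A-F_\B|^2\,\mathrm dx\ge\epsilon$ for every network $\B$ of width at most $n+1$, depth less than \eqref{eq:lower} and parameters in $[-b,b]$.
\end{corollary}

The idea of the proof is as follows. The target has about $2N^k$ kinks, which all meet along one face of codimension two. Three consecutive kinks have a \emph{shape}, which linear changes of coordinates preserve, and the target has about $N^k/2$ different shapes. At width $n+1$, each neuron adds only one hyperplane to a list of hyperplanes that covers the image of the input. Follow a triple of kinks until the first neuron cuts it. At that moment it lies in a listed hyperplane, at the place where the neuron switches. Only a bounded number of triples fit there. So $r$ neurons produce $O(r^2)$ shapes.

The argument requires that the network cannot collapse the common face. One output with nonzero slope protects an edge, which is why one output suffices for $n\le3$. We do not know whether the bound holds with one output for $n\ge4$.

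\section{A Polynomial Upper Bound for Wide and Shallow Networks}

\begin{theorem}[Polynomial Upper Bound]\label{th:upper}
There is an absolute constant $C$ with the following property. Let $\A$ be a ReLU network with $n$ inputs, one output, width $N$, depth $h\ge2$ and real parameters in $[-b,b]$, where $b\ge2$. For every $0<\epsilon\le1/2$ there is a ReLU network $\B$ of width $n+1$ and depth at most
\begin{equation}
\Big(n\,(N+1)^{h-1}\log_2\frac b\epsilon\Big)^C
\end{equation}
such that $|F_\A(x)-F_\B(x)|\le\epsilon$ for every $x\in Q_n$.
\end{theorem}

For constant $h$, the depth is polynomial in the dimension, the width and the number of bits of accuracy. The width $n+1$ cannot be lowered, by [5]. We have not tried to optimize $C$, and we do not bound the weights of $\B$.

We describe the construction informally. Write $x=(x',t)$, where $t$ is the last coordinate. For fixed $x'$, the target is a piecewise linear function of $t$ with at most $(N+1)^{h-1}$ pieces. The network keeps $x'$ in $n-1$ neurons. The remaining two neurons hold a point $(z,s)$ of the tripod
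\[
Y=\{s=0\}\cup\{z=0,\ s\ge0\}.
\]
An input waits on the vertical leg until its piece is reached. It then moves onto the horizontal line, where $z$ records its output value. Each round lowers one piece onto the line.

The length of that piece depends on $x'$, and no neuron is free to compute it. Two observations resolve this. First, the direction $s<0$ can serve as working space for any invertible operation that is trivial near the vertical leg. Second, the required functions of $x'$ are sums of polynomially many terms, each of which can be read off after an invertible change of $x'$. The change is undone afterwards.

The exponential dependence on $h$ cannot be removed in general, even for approximation.

\begin{theorem}\label{th:one}
For $N\ge2$ and $k\ge1$ there is a network $\A$ with one input, width $N+1$, depth $k+1$ and parameters of size $O(N)$ with the following property. Every network $\B$ of width $2$ with $\sup_{[0,1]}|F_\A-F_\B|<N^{-k}/2$ has depth at least $N^{k/2}/3$.
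\end{theorem}

At this accuracy Theorem~\ref{th:upper} gives depth $N^{O(k)}$, so the two bounds agree up to the constant in the exponent.

\section{Conclusion}

At the minimal width, each alternative proposed in [9] describes part of the picture. Exact realization obeys an exponential lower bound in the depth of the target. Uniform approximation of a shallow target obeys a polynomial upper bound, with only logarithmic dependence on the accuracy and the weights.

Two questions remain open. One is the scalar case of Theorem~\ref{th:lower} for $n\ge4$. The other is whether Theorem~\ref{th:one} has an analogue for $n\ge2$, or whether deep targets can be approximated there with depth polynomial in their size and $\log(b/\epsilon)$.

\section*{References}
{\small
\noindent[1] M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. SIAM J. Comput., 21(1):54--58, 1992.

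\noindent[2] C. H. Bennett. Logical reversibility of computation. IBM J. Res. Dev., 17(6):525--532, 1973.

\noindent[3] R. Eldan and O. Shamir. The power of depth for feedforward neural networks. COLT, 2016.

\noindent[4] B. Hanin. Universal function approximation by deep neural nets with bounded width and ReLU activations. arXiv:1708.02691, 2017.

\noindent[5] B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

\noindent[6] M. Hernandez and E. Zuazua. Quantitative universal approximation and statistical estimation with narrow ReLU networks. arXiv:2612.08525, 2026.

\noindent[7] C. Koutschan, B. Moser, A. Ponomarchuk and J. Schicho. Representing piecewise linear functions by functions with small arity. Preprint, 2023.

\noindent[8] J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. SIAM J. Math. Anal., 53(5):5465--5506, 2021.

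\noindent[9] Z. Lu, H. Pu, F. Wang, Z. Hu and L. Wang. The expressive power of neural networks: A view from the width. NIPS, 2017.

\noindent[10] S. Ovchinnikov. Max-min representation of piecewise linear functions. Beitr\"age Algebra Geom., 43(1):297--302, 2002.

\noindent[11] S. Park, C. Yun, J. Lee and J. Shin. Minimum width for universal approximation. ICLR, 2021.

\noindent[12] I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

\noindent[13] J. Stier. Trading width for depth: Exact and approximate serialization of shallow neural networks into deep narrow networks, with an extension to convolutional architectures. arXiv:2612.05557, 2026.

\noindent[14] M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.

\noindent[15] G. Vardi, G. Yehudai and O. Shamir. Width is less important than depth in ReLU neural networks. COLT, 2022.

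\noindent[16] S. Wang and X. Sun. Generalization of hinging hyperplanes. IEEE Trans. Inf. Theory, 51(12):4425--4431, 2005.

\noindent[17] D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. COLT, 2018.
}

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{th:lower}}

\paragraph{The target.}
Let $K=N^k$ and $T_K(t)=\dist(Kt,2\Z)$. Then $T_K$ is the $k$-fold composition of $T_N$, and on $[0,1]$
\begin{equation}\label{eq:saw}
T_N(t)=Nt+2\sum_{i=1}^{N-1}(-1)^i(Nt-i)^+ .
\end{equation}
Put
\[
\varphi(t)=T_K(t)+T_K\Big(\frac{Kt}{K+1}\Big),\qquad g(x_1,x_2)=\rho\,\varphi(u/\rho),\qquad u=x_1,\quad \rho=x_1+x_2,
\]
with $g(0,0)=0$. The target $F$ is $\varphi$ if $n=1$, it is $g$ if $n=2$, and for $n\ge3$ it is
\[
F(x)=\big(g(x_1,x_2)+x_3,\ x_4,\dots,x_n\big).
\]
A network for $\varphi$ becomes a network for $g$ if we replace $t$ by $u$, multiply every bias by $\rho$, and add a neuron that carries $\rho$. Each further input needs one more neuron. It thus suffices to construct the networks for $n=1$.

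Running two copies of \eqref{eq:saw} for $k$ layers gives $\A$. For (c), keep the two arguments in two coordinates and use a third to evaluate $T_2(t)=2t-2(2t-1)^+$. This takes $2k$ pushes.

The breakpoints of $\varphi$ in $(0,1)$ are
\[
t_i=\frac iK,\qquad s_i=\frac iK+\frac i{K^2},\qquad 1\le i\le K-1,
\]
and they interlace. List them as $p_1<p_2<\cdots$, let $p_0=0$, and write $\varphi(t)=c_0t+\sum_jc_j(t-p_j)^+$. For (b), start from $(a,c)=(t,c_0t)$. For each $j$, replace $a$ by $(a-p_j+p_{j-1})^+$ and add $c_ja$ to $c$. This takes $2K-2$ pushes of $\R^2$. Such width-two constructions are known [11].

\paragraph{Shapes.}
Let $\gamma$ be a positively homogeneous, continuous, piecewise linear function on a plane or on a sector of it. A \emph{kink} is a ray near which $\gamma$ is not linear. Near a kink, $\gamma$ is a linear function plus or minus $|\lambda|$. Here $\lambda$ is a linear form that vanishes on the ray, and it is unique up to sign. Suppose three consecutive kinks span an angle less than $\pi$. Their forms satisfy $\lambda_2=\alpha\lambda_1+\beta\lambda_3$, and we call the unordered pair $\{|\alpha|,|\beta|\}$ their \emph{shape}. It is unchanged by linear isomorphisms and by adding a linear function to $\gamma$.

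We may assume $K\ge3$, since otherwise (a) is trivial. For $1\le i\le\lfloor K/2\rfloor$, let $S_i$ be the sector $t_i\le u/\rho\le t_{i+1}$. It contains three kinks of $g$, with forms
\[
K(u-t_i\rho),\qquad \frac{K^2}{K+1}(u-s_i\rho),\qquad K(u-t_{i+1}\rho).
\]
Since $s_i=(1-i/K)t_i+(i/K)t_{i+1}$, their shape is $\{\frac{K-i}{K+1},\frac i{K+1}\}$. These $\lfloor K/2\rfloor$ shapes are distinct.

\paragraph{Localization.}
Adding neurons as above reduces the cases $n=1,2$ of (a) to $n=3$, with the same depth. So let $n\ge3$, and write $x=(y,z)\in\R^2\times\R^{n-2}$. Let $\B$ have width at most $n+1$ and depth $h$, and suppose that it realizes $F$. As in Lemma~\ref{lem:push}, $\B$ consists of an affine map into $\R^{n+1}$, then $r\le(n+1)(h-1)$ steps, and then an affine output. Each step applies ReLU to one coordinate and then an affine map.

The preactivations are piecewise affine. We can therefore choose $z_0\in(0,1)^{n-2}$ so that, on the points $(0,z)$ with $z$ near $z_0$, each preactivation is positive, negative or identically zero. Replace every map in $\B$ by its one-sided derivative along the trajectory of $(0,z_0)$. Affine maps become linear. In the three cases a ReLU becomes the identity, becomes zero, or remains a ReLU. In the last case we call the step \emph{active}. The resulting homogeneous network computes $F$ on $\R_{\ge0}^2\times\R^{n-2}$, because $F$ is homogeneous in $y$ and linear in $z$.

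Let $\psi_j$ be its state after $j$ steps. Let $G_j$ be its first output, as a function of that state. Let $\ell_j$ be the coordinate to which step $j$ applies ReLU, and put $E=\{0\}\times\R^{n-2}$. We use three facts.
\begin{enumerate}
\item[(i)] The image of $\psi_j$ is covered by a family $\mathcal H_j$ of at most $j+1$ linear hyperplanes. This holds for $j=0$. The ReLU in step $j$ either fixes a point or moves it into $\ker\ell_j$, and a linear map sends a hyperplane into a hyperplane.
\item[(ii)] The map $\psi_j$ is linear on $E$, and if step $j$ is active then $\ell_j$ vanishes on $\psi_{j-1}(E)$. This follows from the choice of $z_0$. Moreover $\psi_j$ is injective on $E$, since $F(0,z)=z$. Put $E_j=\psi_j(E)$.
\item[(iii)] The function $G_j$ is linear on $E_j$, and $G_j(\xi+e)=G_j(\xi)+G_j(e)$ for all $\xi\in\R^{n+1}$ and $e\in E_j$. This follows from (ii) by downward induction on $j$.
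\end{enumerate}
Let $H\in\mathcal H_j$ contain $E_j$. By (iii), after subtracting a linear function, $G_j|_H$ descends to a function $\gamma_{j,H}$ on the plane $H/E_j$.

\paragraph{Counting.}
Fix $i$. Let $j$ be the least index such that $\psi_j$ is not linear on $U\times\R^{n-2}$ for any open convex sector $U\supset S_i\setminus\{0\}$. It exists because $g$ has kinks in $S_i$, and $j\ge1$. For some such $U$ inside the quadrant, $\psi_{j-1}$ agrees on $U\times\R^{n-2}$ with a linear map $L$. By the choice of $j$, step $j$ is active and $\ell_j\circ L$ is a nonzero form in $y$ that vanishes on a ray of $S_i$.

The map $L$ is injective. Indeed, a nonzero kernel vector $(y_0,z)$ has $y_0\ne0$ by (ii). On $U\times\R^{n-2}$ we have $g(y)+z_1=G_{j-1}(L(y,z))$, so $g$ would have a constant derivative along $y_0$ in $U$. Then all three kink forms would vanish on $y_0$, which is impossible.

Thus $H=L(\R^n)$ is a hyperplane. An open subset of it is covered by $\mathcal H_{j-1}$, so $H\in\mathcal H_{j-1}$. Also $H\supset E_{j-1}$. The map $L$ induces an isomorphism $\R^2\to H/E_{j-1}$. It carries the three kinks in $S_i$ to three consecutive kinks of $\gamma_{j-1,H}$ with the same shape. The closed sector that they span contains one of the two rays of the line $\{\ell_j=0\}$ in $H/E_{j-1}$.

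A ray lies in the sectors of at most three consecutive triples. So each pair $(j,H)$ accounts for at most six shapes, and by (i)
\[
\lfloor K/2\rfloor\le\sum_{j=1}^r6j=3r(r+1).
\]
Hence $K\le6(r+1)^2\le6(n+1)^2h^2$, which proves (a). \qed

\subsection{Proof of Theorem \ref{th:upper}}

Put $V=(N+1)^{h-1}$ and $d=n-1$. A quantity is \emph{polynomial} if it is at most $(nV\log_2(b/\epsilon))^c$ for an absolute constant $c$. Note that $N\le V$ and $h\le V$.

Rounding the parameters toward zero, to polynomially many binary digits, changes $F_\A$ by at most $\epsilon/2$ on $Q_n$. After halving $\epsilon$ we may assume that this has been done. Write $f=F_\A$. Fix a polynomial integer $p$ such that $2^p$ bounds $8n/\epsilon$, $\sup_{Q_n}|f|$ and the Lipschitz constant of $f$. Lipschitz constants refer to the maximum norm.

A \emph{bend} of $\R^k$ is a map $y\mapsto y+v\,\ell(y)^+$, where $\ell$ is affine and nonconstant and $1+\ell_0(v)>0$. Its inverse is the bend with the same $\ell$ and with vector $-v/(1+\ell_0(v))$. A \emph{word} of length $r$ is a composition of $r$ bends and any number of invertible affine maps. An affine conjugate of a bend is a bend, so the affine maps can be collected at the end of the word.

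A \emph{limit word} of length $r$ is a locally uniform limit of words of length at most $r$. Every affine map of $\R^k$ is a limit word of length $0$, and every push is a limit word of length $1$. Limit words are closed under composition, and their lengths add.

A function $g\colon Q_d\to\R$ is \emph{readable at cost $r$} if
\[
g=\sum_iA_i\circ\Phi_i,\qquad \sum_i\big(1+\mathrm{length}(\Phi_i)\big)\le r,
\]
where the $A_i$ are affine functions and the $\Phi_i$ are words on $\R^d$. If the $\Phi_i$ are only limit words, then $g$ is a uniform limit of functions readable at cost $r$. Costs add under linear combinations.

For $\rho>0$ and $\beta\ge0$, define the \emph{kink map} and the \emph{stretch}
\[
\kappa_{c,\rho}(z)=z+(\rho-1)(z-c)^+,\qquad S_{c,\beta,\rho}(z)=z+(\rho-1)\cl(z-c,\beta).
\]
Both are increasing bijections of $\R$, and $S_{c,\beta,\rho}=\kappa_{c+\rho\beta,1/\rho}\circ\kappa_{c,\rho}$. We call $c$ the \emph{control} of the kink map.

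Lemma~\ref{lem:kink} implements kink maps with readable controls on the tripod. Lemmas~\ref{lem:few}--\ref{lem:tame} supply readable functions, and Lemma~\ref{lem:slab} decomposes $f$. We then assemble the network.

\begin{lemma}\label{lem:kink}
Let $g$ be readable at cost $r$ and let $\rho>0$.
\begin{enumerate}
\item[(a)] If $g>0$, then on any compact subset of $Q_d\times Y$ the map $(x,z,s)\mapsto(x,\kappa_{g(x),\rho}(z),s)$ is a composition of $O(r)$ pushes of $\R^{d+2}$.
\item[(b)] For $g$ of any sign, on any compact subset of $Q_d\times\R\times\{0\}$, this map and the map $(x,z,0)\mapsto(x,z+g(x),0)$ are compositions of translations and $O(r)$ pushes.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a bend $y\mapsto y+v\,\ell(y)^+$ of $\R^{d+1}$, where $y=(x,z)$, \emph{safe} if $\ell<0$ on $Q_d\times\{0\}$. Its inverse is also safe. For $\Lambda>0$, apply the two pushes
\[
(y,s)\mapsto\big(y,\ s-(s+\Lambda\ell(y))^+\big),\qquad (y,s)\mapsto\big(y+v(-s)^+/\Lambda,\ s+(-s)^+\big).
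\]
On $\{s=0\}$ their composition is the bend. If $\Lambda$ is large, both fix any given bounded part of $Q_d\times\{z=0,\ s\ge0\}$. So for (a) it suffices to write the kink map on $Q_d\times\R$ as a composition of $O(r)$ safe bends. Fix $\delta$ with $0<2\delta<\min g$.

\emph{Step 1: changing $x$ away from $z=0$.} Let $B(x)=x+v\,\ell(x)^+$ be a bend of $\R^d$. Choose $w$ with $\ell_0(w)>\max_{Q_d}\ell$, and put
\[
T(x,z)=\Big(x+\tfrac2\delta\cl\big(z-\tfrac\delta2,\tfrac\delta2\big)\,w,\ z\Big),\qquad B'(x,z)=\big(x+v(\ell(x)-\ell_0(w))^+,\ z\big).
\]
The map $T$ is a composition of two safe bends, and $B'$ is a safe bend. The map $T^{-1}B'T$ preserves $z$ and equals $(B(x),z)$ for $z\ge\delta$. Hence every composition $\Phi$ of bends lifts to a composition $\widetilde\Phi$ of five times as many safe bends, which preserves $z$ and equals $(\Phi(x),z)$ for $z\ge\delta$. The $x$-component of $\widetilde\Phi$ depends on $z$ only through $\cl(z-\delta/2,\delta/2)$. So there is a compact set $X_\Phi$ that contains $Q_d$ and the $x$-components of $\widetilde\Phi(Q_d\times\R)$.

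\emph{Step 2: one term.} Let $A$ be affine with $A>\delta$ on $X_\Phi$, and let $\nu>0$. The bend $(x,z)\mapsto(x,\kappa_{A(x),\nu}(z))$ is safe. Apply $\widetilde\Phi$, then this bend, then $\widetilde\Phi^{-1}$. On $Q_d\times\R$ the result is $(x,\kappa_{A(\Phi(x)),\nu}(z))$. Indeed, for $z\le\delta$ the middle map does nothing. For $z>\delta$ it sees $\Phi(x)$ and leaves $z$ above $\delta$.

\emph{Step 3: the sum.} Write $g=\sum_iA_i\circ\Phi_i$, where each $\Phi_i$ consists of bends only. Choose $C_i$ with $C_i-A_i>0$ on $X_{\Phi_i}$. Choose $\nu>1$ so large that
\[
\beta_i(x)=\frac{C_i-A_i(\Phi_i(x))}{\nu-1}\le\delta\qquad\text{on }Q_d .
\]
The stretch $S_{\delta,\beta_i(x),\nu}$ consists of a safe bend and a map from Step 2. It adds $C_i-A_i(\Phi_i(x))$ to every $z\ge2\delta$. Composing over $i$, we obtain $O(r)$ safe bends that act as $(x,z)\mapsto(x,G_x(z))$. Here $G_x$ is an increasing bijection, and with $C=\sum_iC_i>\max g$,
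\[
G_x(z)=z+C-g(x)\qquad\text{for }z\ge2\delta .
\]

\emph{Step 4: conjugation.} Since $g(x)>2\delta$ and $G_x(g(x))=C$, we have $G_x^{-1}\circ\kappa_{C,\rho}\circ G_x=\kappa_{g(x),\rho}$. The middle map is a safe bend. This proves (a).

For the kink map in (b), translate $z$ and $g$ by a large constant and use (a). For the last map, translate $z$ into $[2\delta,\infty)$ and use Step 3 for a constant minus $g$.
\end{proof}

\begin{lemma}\label{lem:few}
Let $g$ be continuous on $Q_d$ and agree at each point with one of $m$ affine functions. Then $g$ is a uniform limit of functions readable at cost $(d+2)(m+1)^{d+1}$.
\end{lemma}

\begin{proof}
Ovchinnikov [10] proved that a continuous piecewise affine function on a convex domain is a maximum of minima of its affine pieces. By inclusion--exclusion, $g$ is a linear combination of maxima of sets of these pieces.

Consider a set of at least $d+2$ pieces $g_i$. There are numbers $\mu_i$, not all zero, such that $\sum\mu_i=0$ and $\sum\mu_ig_i$ is a nonnegative constant. Let $J=\{i:\mu_i<0\}$ and let $I$ be its complement. Then $\max_Ig_i\ge\min_Jg_i$, so
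\[
\max_Ig_i=\min_{j\in J}\ \max_{I\cup\{j\}}g_i=\sum_{\emptyset\ne S\subset J}(-1)^{|S|+1}\max_{I\cup S}g_i .
\]
This expresses the maximum over $I\cup J$ through maxima over smaller sets. Hence $g$ is a linear combination of at most $(m+1)^{d+1}$ maxima of $d+1$ affine functions, with repetitions allowed.

Finally, $\max(g_0,\dots,g_d)=g_0+\max(0,y_1,\dots,y_d)$ with $y_i=g_i-g_0$. The last maximum is computed in $\R^d$ by $d$ pushes: first $y_1\leftarrow y_1^+$, then $y_1\leftarrow y_1+(y_i-y_1)^+$ for $i=2,\dots,d$.
\end{proof}

Call $G\colon Q_k\to\R$, where $k\le n$, \emph{tame} if it has the following two properties. First, $\sup|G|$ and the Lipschitz constant of $G$ are at most $2^{p'}$ for a polynomial $p'$. Second, for every polynomial $q$, a Boolean circuit of polynomial size computes $G$ within $2^{-q}$ on $2^{-q}\Z^k\cap Q_k$.

\begin{lemma}\label{lem:six}
Let $G$ be tame on $Q_k$ and let $q$ be polynomial. Some composition of affine maps and polynomially many pushes of $\R^{k+6}$ sends $(x,0)$ to a vector whose last coordinate is within $2^{-q}$ of $G(x)$, for all $x\in Q_k$.
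\end{lemma}

\begin{proof}
Call the six extra coordinates $\mathtt M,\mathtt C,\mathtt B,\mathtt B',\mathtt D,\mathtt O$. We may replace any coordinate by an affine function of all coordinates, or by its positive part. Let $W=2^{p'}$, $q'=p'+q+1$ and $\gamma=1/(4k+4)$. Set $\mathtt O=-W$. For $j=0,\dots,k$, put $X_i=2^{q'}x_i+j/(k+1)$, reset $\mathtt M$ and $\mathtt D$ to zero, and do the following.

1. Compute $\mathtt D=\sum_i(2-\dist(X_i,\Z)/\gamma)^+$. Each distance is obtained from $\mathtt C=X_i$ by the folds $\mathtt C\leftarrow|\mathtt C-2^a|$ for $a=q',\dots,0$, followed by $\min(\mathtt C,1-\mathtt C)$. The coordinate $\mathtt B$ is the working space.

2. For each $i$, set $\mathtt C=X_i$. For $a=q',\dots,0$, set $\mathtt B=\cl((\mathtt C-2^a)/\gamma,1)$, subtract $2^a\mathtt B$ from $\mathtt C$, and add $\mathtt B$ to $\mathtt M$ at a new binary position. If $\mathtt D<1$, every $X_i$ is at distance more than $\gamma$ from $\Z$. Then $\mathtt M$ is an integer that holds the binary digits of all the $\lfloor X_i\rfloor$.

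3. Any digit of the integer $\mathtt M$ can be read by the same loop, starting from $\mathtt C=\mathtt M$ and using $\mathtt B=\cl(\mathtt C-2^a+1,1)$. To evaluate a NAND gate, read its inputs into $\mathtt B'$ and $\mathtt B$ and store $1-(\mathtt B+\mathtt B'-1)^+$ at a new position of $\mathtt M$. In this way evaluate $G$ within $2^{-q'}$ at the point with coordinates $\min(1,2^{-q'}\lfloor X_i\rfloor)$. Assemble the result in $\mathtt B'$. If $\mathtt D<1$, then $|\mathtt B'-G(x)|\le2^{-q}$.

4. Replace $\mathtt O$ by the maximum of $\mathtt O$ and the candidate $\min(\mathtt B',W)-2W\mathtt D$.

If $\mathtt D\ge1$, the candidate is at most $-W$. So every candidate is at most $G(x)+2^{-q}$. For each $i$, at most one $j$ gives $\dist(X_i,\Z)<2\gamma$. Hence some $j$ gives $\mathtt D=0$, and its candidate is at least $G(x)-2^{-q}$.
\end{proof}

The next lemma finds the six spare coordinates among the input coordinates themselves.

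\begin{lemma}\label{lem:tame}
Let $d\ge14$, let $g$ be tame on $Q_d$, and let $q$ be polynomial. Then $g$ is within $2^{-q}$ of a function readable at polynomial cost.
\end{lemma}

\begin{proof}
Write $x=(u,y,x'')$ with $u,y\in Q_7$, and let $K=2^{p'+q+4}$. Let $\chi(\xi)=(1-|\xi-1|)^+$, and let $\bar\chi$ be the $4$-periodic function that equals $\chi$ on $[0,4]$. Then $\sum_{e=0}^3\bar\chi(U+e)=1$.

For $e\in\{0,1,2,3\}^7$, put $U_i=Ku_i+e_i$, $k_i=\lfloor U_i/4\rfloor$ and $\hat u(k)_i=\min(1,4k_i/K)$. If $\bar\chi(U_i)>0$, then $|u_i-\hat u(k)_i|\le3/K$. So $g$ is within $2^{-q-2}$ of
\begin{equation}\label{eq:unity}
\sum_e\ \prod_{i=1}^7\bar\chi(U_i)\cdot g(\hat u(k),y,x'').
\end{equation}

Fix $e$. Let $\psi$ be the continuous staircase that equals $j$ on $[4j,4j+3]$ and is affine on $[4j+3,4j+4]$, for $j\in\Z$. Put
\[
w_i=4\psi(U_i)+1+y_i,\qquad \xi_i=U_i-4\psi(w_i).
\]
Let $\omega$ vanish outside $(0,3)$, equal $1$ on $[1,2]$, and be affine on $[0,1]$ and $[2,3]$. With $k'_i=\lfloor w_i/4\rfloor$ and $y'_i=\cl(w_i-4k'_i-1,1)$, define
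\[
H(w,x'')=\prod_{i=1}^7\omega(w_i-4k'_i)\cdot g(\hat u(k'),y',x'').
\]
We claim that the $e$-th term of \eqref{eq:unity} equals $\prod_i\chi(\xi_i)\cdot H(w,x'')$. If $U_i-4k_i\le3$ for all $i$, then $k'=k$, $y'=y$ and $\xi_i=U_i-4k_i$, and the claim holds. Otherwise $U_i-4k_i\in(3,4)$ for some $i$. Then the term of \eqref{eq:unity} is zero and $w_i-4k_i\in[1,6]$. There are three cases.
\begin{itemize}
\item If $w_i-4k_i\le3$, then $\xi_i\in(3,4)$ and $\chi(\xi_i)=0$.
\item If $w_i-4k_i\in(3,4)$, then $H=0$.
\item If $w_i-4k_i\ge4$, then $\xi_i\in(-1,0)$ and $\chi(\xi_i)=0$.
\end{itemize}
This proves the claim.

Next we show that $(u,y,x'')\mapsto(\xi,w,x'')$ agrees on $Q_d$ with a limit word of length $O(\log K)$. Apart from affine maps, it consists of $14$ shears, each of which adds a multiple of $\psi$ of one coordinate to another. The function $\psi(U)-U/4$ is $4$-periodic and affine between integers. So it is a linear combination of the four translates of $\bar\chi$. On an interval of length $O(K)$, repeated folding computes each translate with $O(\log K)$ pushes of a plane. Take this plane to consist of the coordinate $U$ and any third coordinate not involved in the shear. Approximate the folding by a word $\Phi$ on the plane. Apply $\Phi$, add a multiple of its output to the receiving coordinate, and apply $\Phi^{-1}$. These words converge locally uniformly, and on the relevant bounded set their limit is the desired shear.

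Finally, $\chi(\xi)=\cl(\xi,1)-\cl(\xi-1,1)$, and
\[
m_1\cdots m_7=\frac1{2^7\,7!}\sum_{\sigma\in\{\pm1\}^7}\sigma_1\cdots\sigma_7\Big(\sum_i\sigma_im_i\Big)^7 .
\]
Hence \eqref{eq:unity} is a linear combination of $16^7$ terms $\zeta^7H(w,x'')$, with coefficients of size at most $1$. In each term, $\zeta=\sum_i\sigma_im_i$ and $m_i$ is $\cl(\xi_i,1)$ or $\cl(\xi_i-1,1)$. Pushes compute the $m_i$ in place. An affine map then keeps $(\zeta,w,x'')$ and clears six coordinates.

The function $\zeta^7H(w,x'')$ has $d-6$ variables. It is tame once their ranges are rescaled to $[0,1]$, because $\omega$ vanishes wherever $k'$ jumps. Lemma~\ref{lem:six} evaluates it within $2^{-q-30}$ in $\R^d$. So each term is within $2^{-q-30}$ of a coordinate of a limit word of polynomial length. Replacing the limit words by sufficiently close words finishes the proof.
\end{proof}

We next approximate slopes by products of fixed factors. Let $I=4p$. Let $\rho_i=2$ for $1\le i\le2p$, and let $\rho_{2p+i}=1+2^{-i}$ for $1\le i\le2p$. For $|a|\le2^p$, put $\alpha_0(a)=2^{-p}$ and
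\[
\alpha_i(a)=\begin{cases}\rho_i\alpha_{i-1}(a)&\text{if this is at most }|a|,\\ \alpha_{i-1}(a)&\text{otherwise.}\end{cases}
\]
If $|a|\ge2^{-p}$, induction gives $1\le|a|/\alpha_{2p+i}(a)\le1+2^{-i}$ for $0\le i\le2p$. Thus in all cases
\begin{equation}\label{eq:slope}
\big||a|-\alpha_I(a)\big|\le2^{-p}.
\end{equation}
Put $\alpha_i^+(a)=\alpha_i(a)\mathbf 1[a>0]$ and $\alpha_i^-(a)=\alpha_i(a)\mathbf 1[a\le0]$.

\begin{lemma}\label{lem:slab}
There are a polynomial $J$ and functions $\lambda_j,a_j$ on $Q_d$, for $1\le j\le J$, with $\lambda_j\ge0$, $\sum_j\lambda_j=1$ and $|a_j|\le2^p$, that have the following properties.
\begin{enumerate}
\item[(a)] With $\tau_j=\lambda_1+\dots+\lambda_j$, for all $(x',t)\in Q_n$,
\[
\Big|f(x',t)-f(x',0)-\sum_ja_j(x')\cl\big(t-\tau_{j-1}(x'),\lambda_j(x')\big)\Big|\le\epsilon/4 .
\]
\item[(b)] For every polynomial $q$, each of the functions $f(\cdot,0)$ and $\lambda_j\,\alpha_i^\pm(a_j)$ is within $2^{-q}$ of a function readable at polynomial cost.
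\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Case $n\le14$.} Each layer cuts each linear region into at most $(N+1)^n$ parts. So $f$ has at most $m=V^n$ affine pieces, and $m$ is polynomial. For each pair of pieces with different slopes in $t$, solve for the value of $t$ at which they agree, and truncate it to $[0,1]$. Sort these values together with $0$ and $1$, to get continuous functions $0=\tau_0\le\dots\le\tau_J=1$. At each point, $\tau_j$ agrees with one of at most $m^2+1$ affine functions.

On $(\tau_{j-1},\tau_j)$, any two pieces either coincide or never meet. So $f(x',\cdot)$ is affine there. Let $a_j$ be its slope, with $a_j=0$ if the interval is empty. Then (a) holds with no error. Where $\lambda_j>0$, the slope $a_j$ is a difference quotient and takes finitely many values, so it is locally constant. Hence $\lambda_j\alpha_i^\pm(a_j)$ is continuous and has polynomially many affine pieces. Lemma~\ref{lem:few} gives (b).

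\emph{Case $n\ge15$.} For $v\in Q_d$, the function $f(v,\cdot)$ has at most $V$ pieces. Denote its breakpoints by $0=t_0(v)\le\dots\le t_V(v)=1$ and its slopes by $b_1(v),\dots,b_V(v)$, padding with empty pieces of slope zero. For rational $v$ they can be computed layer by layer in polynomial time. The numbers stay short because, on each interval, every neuron is an affine function of $t$ whose coefficients are polynomials of degree at most $h+1$ in the parameters and $v$.

Let $\delta=2^{-2p}$. For $c=0,\dots,n-1$, define
\[
D_c(x')=\min_i\dist\Big(\frac{x_i}\delta+\frac cn,\Z\Big),\qquad v_c(x')_i=\delta\Big(\Big\lfloor\frac{x_i}\delta+\frac cn\Big\rfloor-\frac cn\Big)^+ .
\]
The point $v_c(x')$ lies in $Q_d$, within $\delta$ of $x'$, and is locally constant where $D_c>0$. Each of the $n-1$ coordinates makes $D_c<1/(2n)$ for at most one $c$. So $D=\sum_cD_c\ge1/(2n)$. Put $s_c=(D_0+\dots+D_c)/D$ and $s_{-1}=0$.

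Index the functions by the pairs $(c,l)$, $1\le l\le V$, in lexicographic order. Let $a_{c,l}=b_l(v_c)$, and let $\lambda_{c,l}$ be the length of
\[
[s_{c-1},s_c]\cap[t_{l-1}(v_c),t_l(v_c)].
\]
These intervals tile $[0,1]$ in order. On $[s_{c-1},s_c]$, the sum in (a) has the same increments as $f(v_c,\cdot)$. Since $|f(v_c,t)-f(x',t)|\le2^{-p}$, the error in (a) is at most $2n2^{-p}\le\epsilon/4$.

On each component of $\{D_c>0\}$, the function $\lambda_{c,l}\alpha_i^\pm(a_{c,l})$ is Lipschitz with constant $2^{O(p)}$. It tends to zero as $D_c\to0$, because $\lambda_{c,l}\le2nD_c$. So it has the same Lipschitz constant on $Q_d$. It can be evaluated at rational points in polynomial time, so it is tame. The function $f(\cdot,0)$ is also tame. Lemma~\ref{lem:tame} gives (b).
\end{proof}

\paragraph{The program.}
We first describe a program on $(z,s)$ whose controls are exact functions of $x'$. We suppress $x'$ in the notation. Let $M=2J$, and put
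\[
\mu_{2j-1,i}=\lambda_j\alpha_i^+(a_j),\qquad \mu_{2j,i}=\lambda_j\alpha_i^-(a_j),\qquad \sigma_m=(-1)^{m-1}.
\]
Then $\sum_m\mu_{m,0}=2^{-p}$, and $\mu_{m,i}$ equals either $\mu_{m,i-1}$ or $\rho_i\mu_{m,i-1}$.

\emph{Phase 1: slopes.} Start from $(z,s)=(2^{-p}t,0)$. Divide $[0,2^{-p}]$ into consecutive intervals of lengths $\mu_{m,0}$. For $m=1,\dots,M$, and for $i=1,\dots,I$ in an inner loop, apply to $z$ the stretch
\[
S_{c,\beta,\rho_i},\qquad c=\sum_{m'<m}\mu_{m',I},\qquad \beta=\frac{\mu_{m,i}-\mu_{m,i-1}}{\rho_i-1}.
\]
Here $\beta$ is either zero or the current length of the $m$-th interval. So the $m$-th interval is mapped affinely onto one of length $\mu_{m,I}$. Call the resulting value $\theta$.

Let $\eta=2^{-p}M^{-2}$, $\mu_m=\mu_{m,I}+\eta$ and $\theta_m=\mu_1+\dots+\mu_m$. Define the zigzag
\[
Z(\theta)=\sum_{m=1}^M\sigma_m\cl(\theta-\theta_{m-1},\mu_m).
\]
With $\eta$ replaced by $0$, this would be the sum in Lemma~\ref{lem:slab}(a) with each $|a_j|$ replaced by $\alpha_I(a_j)$. Introducing $\eta$ changes it by at most $2M^2\eta$. By \eqref{eq:slope},
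\begin{equation}\label{eq:zig}
|f(x',t)-f(x',0)-Z(\theta)|\le\epsilon/4+3\cdot2^{-p}\le3\epsilon/4 .
\end{equation}

\emph{Phase 2: equal lengths.} Let $R=2^{p+1}$, so that $\eta\le\mu_m\le R$. Put
\[
\rho=1+\frac{2R}\eta,\qquad \beta_m=\frac{R-\mu_m}{\rho-1}\le\frac\eta2,\qquad u_m=S_{\eta/4,\beta_m,\rho}.
\]
The map $u_m$ sends $[0,\mu_m]$ onto $[0,R]$. For $m=1,\dots,M$, apply $S_{(m-1)R+\eta/4,\beta_m,\rho}$ to $z$. The result is
\[
U(\theta)=(m-1)R+u_m(\theta-\theta_{m-1})\qquad\text{for }\theta\in[\theta_{m-1},\theta_m].
\]
Now move to the vertical leg by $(z,0)\mapsto(0,z^+)$.

\emph{Phase 3: lowering the pieces.} Put $\bar u_m=S_{c_m,\rho\beta_m,1/\rho}$, where $c_m=\mu_m-\eta/4-\beta_m\ge\eta/4$. Checking the three linear pieces of $u_m$ gives
\begin{equation}\label{eq:undo}
\bar u_m(R-u_m(y))=\mu_m-y\qquad\text{for all }y\in\R .
\end{equation}
Round $m$, for $m=1,\dots,M$, consists of
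\[
z\leftarrow u_m(z);\qquad (z,s)\leftarrow\big((R-s)^+-z,\ (s-R)^+\big);\qquad z\leftarrow\bar u_m(z).
\]
The middle map is a push followed by an affine map, and it sends $Y$ into $Y$. All kink maps in this phase have controls at least $\eta/4$, so they also send $Y$ into $Y$.

We claim that before round $m$,
\[
(z,s)=\begin{cases}\big(\sigma_m(Z(\theta)-Z(\theta_{m-1})),\ 0\big)&\text{if }\theta\le\theta_{m-1},\\ \big(0,\ U(\theta)-(m-1)R\big)&\text{if }\theta\ge\theta_{m-1}.\end{cases}
\]
This holds for $m=1$. Assume it for $m$. If $\theta\ge\theta_m$, then $s\ge R$, and the round only subtracts $R$ from $s$. If $\theta\le\theta_m$, put $y=\sigma_m(Z(\theta)-Z(\theta_{m-1}))$. After the first operation the state is $(u_m(y),0)$ when $\theta\le\theta_{m-1}$, and it is $(0,u_m(y))$ when $\theta\ge\theta_{m-1}$. In both cases the second operation gives $(R-u_m(y),0)$. By \eqref{eq:undo}, the round ends with $s=0$ and
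\[
z=\mu_m-y=\sigma_{m+1}\big(Z(\theta)-Z(\theta_m)\big).
\]
This proves the claim.

Since $M$ is even, the last round leaves the state $(Z(\theta)-Z(\theta_M),0)$. Add the final control $f(x',0)+\sum_m\sigma_m\mu_m$ to $z$, and output $z$. By \eqref{eq:zig}, the error is at most $3\epsilon/4$.

\paragraph{From the program to the network.}
The program has polynomially many operations. Each is Lipschitz in $(z,s)$ and in its control, with constant $2^{O(p)}M^2$. Each control is an affine combination of $f(\cdot,0)$ and the $\mu_{m,i}$, with coefficients of size $2^{O(p)}M^3$. So there is a polynomial $q$ with the following property. Changing these functions by at most $2^{-q}$ changes the output by at most $\epsilon/4$, and changes each control by less than $\eta/4$.

Replace them by the readable functions from Lemma~\ref{lem:slab}(b). All controls are now readable at polynomial cost. The operations of Phases 1 and 2 keep $s=0$ until the move to the vertical leg. The controls of Phase 3 remain positive, so the state stays exactly in $Y$. The final addition is applied after setting $s$ to zero by an affine map, which does not affect the output.

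By Lemma~\ref{lem:kink}, the modified program is a composition of affine maps and polynomially many pushes of $\R^{d+2}=\R^{n+1}$. Lemma~\ref{lem:push} turns it into a network of width $n+1$ and polynomial depth, with error at most $\epsilon$. \qed

\subsection{Proof of Theorem \ref{th:one}}

Let $K=N^k$ and $F_\A(t)=t+2T_K(t)/K$. By \eqref{eq:saw}, this is a network of the stated size. For odd $i<K$, it takes the values $(i-1)/K$, $(i+2)/K$ and $(i+1)/K$ at the points $(i-1)/K$, $i/K$ and $(i+1)/K$, and it is affine in between. So $F_\B$ has a local maximum in $((i-1)/K,(i+1)/K)$ whose value is at distance less than $1/(2K)$ from $(i+2)/K$. This gives $\lfloor K/2\rfloor\ge K/3$ distinct values of local maxima.

Let $\B$ have $L=h-1$ hidden layers. Let $\psi_j(t)\in\R^2$ be its state after $j$ layers, with $\psi_0(t)=(t,0)$. The image of $\psi_j$ is covered by $2j+1$ lines, because each layer adds only the two coordinate axes. We construct finite sets $P_j\subset\R^2$ such that $\psi_j$ is affine and nonconstant near every $t$ with $\psi_j(t)\notin P_j$.

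Take $P_0=\emptyset$. On each covering line, the next layer has at most two breakpoints. Its values at these breakpoints and on its constant pieces make up at most two points. Let $P_{j+1}$ consist of these points and the image of $P_j$. Then $P_{j+1}$ has the required property, and $|P_L|\le\sum_{j<L}2(2j+1)=2L^2$.

The value at an interior local maximum of $F_\B$ is either the output at a point of $P_L$, or the output on a covering line along which the output is constant. Hence $K/3\le2L^2+2L+1\le2h^2$, and $h\ge\sqrt K/3$. \qed

\end{document}
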